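# A Four-Cluster Characterization of Local Hierarchical Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that a local clustering function is hierarchical if and only if its 4-clusterings refine its 3-clusterings and its 3-clusterings refine its 2-clusterings. More strongly, every local hierarchical rule for producing at most four clusters has a unique local extension to all numbers of clusters, and this extension is hierarchical. Four cannot be replaced by three, even under outer-consistency, extended richness and scale-invariance.

## 1 Introduction

A user who wants to choose a clustering algorithm by its properties needs to know what each property commits them to. This is hard to judge when a property constrains the output for every number of clusters, while the user's intuition comes from examples with only a few.

Linkage-based clustering is a case in point. Ackerman, Ben-David and Loker [1] describe it, among outer-consistent functions, by two properties. A function is *hierarchical* if asking for more clusters only subdivides the output. It is *local* if re-running it on some of its output clusters returns those clusters. Their full characterization [2] says that, under their conventions on clustering and linkage functions, the linkage-based functions are exactly those satisfying these two properties, outer-consistency and extended richness. Each property is required for every number of clusters. We ask how many clusters are really needed.

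The answer is four. A local function that is hierarchical up to four clusters is hierarchical throughout, so the hierarchy axiom in [1, 2] can be replaced by two of its instances. Moreover, a rule that is defined only up to four clusters, and is local and hierarchical there, has a unique local extension, and that extension is hierarchical. These statements use no other axiom. They bound the number of clusters to be examined, but not the number of points.

We then determine which single instances of the hierarchy axiom imply all the others, for local, outer-consistent functions with extended richness. Refinement between $k$ and $k'>k$ clusters suffices exactly when $k'=k+1$ and $k\geqslant 3$. Finally, we show that a linkage-based algorithm with a fixed tie-breaking order can be run as an exact local search. Starting from any partition into $k\geqslant 3$ clusters, re-clustering three clusters at a time always leads to the algorithm's output.

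The closest earlier results are [1, 2]. Later axiomatic work by Ackerman and Ben-David [3] and by Kuroda et al. [6] concerns methods that output trees, so nestedness is built in. Locality is an instance of the consistency principle of fair allocation. The idea of studying its converse, and of using the converse to prove uniqueness, comes from that literature (see Thomson [7]). For byte-pair encoding, a merging procedure on strings, outputs can be recognized from adjacent pairs of tokens [8]. Arslan and Koditschek [4] give a local search on trees that terminates for several linkages, and for single linkage recovers the agglomerative tree. Our proofs do not rely on these results.

## 2 Notation

A *data set* is a finite set $X$ with a symmetric distance function $d$ that is zero on the diagonal and positive elsewhere. Subsets inherit $d$.

A *family* is a nonempty collection $C$ of disjoint nonempty subsets of a data set, called its clusters. We write $\bigcup C$ for their union. A *$k$-clustering* of $X$ is a family of $k$ clusters with union $X$. A clustering *refines* another clustering of $X$ if each of its clusters lies inside a cluster of the other.

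The *gap* between disjoint sets is $g(A,B)=\min_{a\in A,b\in B}d(a,b)$, and "closest" always refers to the gap. In our examples, ties between distances are broken by a fixed order on pairs of points. A *dimer* is a two-point cluster, and its *length* is the distance between its points.

## 3 Defining bounded clustering

A *clustering function* $F$ assigns a $k$-clustering $F(X,d,k)$ to every data set and every $1\leqslant k\leqslant |X|$. We omit $d$ when it is understood.

**Definition 1** (bounded). *An $m$-bounded clustering function is defined in the same way, but only for $k\leqslant\min(m,|X|)$.*

**Definition 2** (accepted). *$F$ accepts a family $C$ if $F(\bigcup C,|C|)=C$.*

Two accepted families with the same union and the same number of clusters are equal. The properties below apply to bounded functions as well, for those $k$ at which they are defined.

## 4 Properties

### 4.1 Hierarchical clustering

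**Definition 3** (nested). *For $k<k'$, $F$ is $(k,k')$-nested if $F(X,k')$ refines $F(X,k)$ whenever $|X|\geqslant k'$. It is hierarchical if it is $(k,k')$-nested for all $k<k'$.*

### 4.2 Locality and its converse

**Definition 4** (local [1]). *$F$ is local if it accepts every subfamily of every family that it accepts.*

Locality passes from a clustering to its parts. The next definition measures how large the parts must be for us to pass back.

**Definition 5** (verification number). *The verification number of a local function $F$ is the least $r$ such that $F$ accepts a family whenever it accepts all of its subfamilies with at most $r$ clusters. It is $\infty$ if there is no such $r$.*

### 4.3 Consistency and richness

A *stretching* of $d$ for a family $C$ is a distance function $d'\geqslant d$ that agrees with $d$ inside each cluster of $C$.

The function $F$ is *outer-consistent* if accepted families remain accepted under stretching. It is *inner-consistent* if they remain accepted when distances inside clusters decrease and the others are kept. These are the two halves, separated in [1], of Kleinberg's consistency [5].

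The function $F$ has *extended richness* [2] if, for any disjoint data sets $X_1,\dots,X_k$, the distances between them can be chosen so that $\{X_1,\dots,X_k\}$ is accepted. It is *scale-invariant* if multiplying $d$ by a positive constant never changes its output.

## 5 Characterizing local hierarchical clustering

Our main result says that four clusters determine everything.

**Theorem 1.** *Let $F$ be a 4-bounded clustering function that is local and hierarchical. Exactly one local clustering function $\bar F$ agrees with $F$ for $k\leqslant 3$. This function also agrees with $F$ for $k=4$, is hierarchical, and has verification number at most 3.*

**Corollary 1.** *A local clustering function is hierarchical if and only if it is $(2,3)$-nested and $(3,4)$-nested.*

**Corollary 2.** *In Theorem 1, if $F$ is outer-consistent, inner-consistent or scale-invariant for $k\leqslant3$, then $\bar F$ has the same property for all $k$. The same holds for the conjunction of outer-consistency and extended richness.*

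Thus the local, hierarchical, outer-consistent functions with extended richness correspond bijectively, by restriction, to the 4-bounded functions with those properties. The next theorem shows that the constant is optimal.

**Theorem 2.** *Fix $2\leqslant k<k'$. The following are equivalent.*

1. *Every local, outer-consistent, $(k,k')$-nested clustering function with extended richness is hierarchical.*
2. *$k'=k+1$ and $k\geqslant 3$.*

*The equivalence also holds if the first statement is restricted to scale-invariant functions.*

### 5.1 Four clusters suffice

Let $F$ be as in Theorem 1. In Lemmas 1–4, "accepted" refers to $F$. Call a family of any size *admissible* if all of its subfamilies with at most three clusters are accepted. For $c\in C$ with $|c|\geqslant2$, let $C^c$ be the family obtained by replacing $c$ with the two clusters of $F(c,2)$.

**Lemma 1.** *Let $C$ be an accepted family with at most three clusters, not all singletons. There is exactly one $c\in C$ for which $C^c$ is accepted. Denote it by $\mathrm{top}(C)$. If $\mathrm{top}(C)\in C'\subseteq C$, then $\mathrm{top}(C')=\mathrm{top}(C)$.*

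*Proof.* The clustering $F(\bigcup C,|C|+1)$ refines $C$, so it splits one cluster $c$ in two and keeps the others. By locality, the two parts form $F(c,2)$. This gives existence and uniqueness. If $c\in C'\subseteq C$, then $C'$ and $(C')^c\subseteq C^c$ are accepted by locality. ∎

**Lemma 2.** *If $C$ is admissible and its clusters are not all singletons, then $C^c$ is admissible for some $c\in C$.*

*Proof.* For distinct non-singleton $a,b\in C$, write $a\to b$ if $\mathrm{top}(\{a,b\})=a$. This defines a tournament. By Lemma 1, the top of any three vertices points to the other two. The tournament therefore has no directed triangle, so it is transitive. Let $c$ be the vertex that points to all others.

Suppose $c\in C'\subseteq C$ and $|C'|\leqslant3$. Then $\mathrm{top}(C')=c$, since any other top would point to $c$. Hence $(C')^c$ is accepted.

Now let $E\subseteq C^c$ have at most three clusters. If $E$ contains neither part of $c$, then $E\subseteq C$ is accepted. Otherwise, $E$ contains at most two clusters of $C\setminus\{c\}$. It then lies in one of the accepted families $(C')^c$, and is accepted by locality. ∎

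**Lemma 3.** *If a $(k+1)$-clustering $E$ refines two admissible $k$-clusterings $C$ and $D$, then $C=D$.*

*Proof.* The clustering $C$ arises from $E$ by merging a pair $p\subseteq E$, and $D$ arises by merging a pair $q\subseteq E$. Suppose $p\neq q$. Let $U$ be the union of the three or four clusters in $p\cup q$. The clusters of $C$ inside $U$, and those of $D$ inside $U$, form two different clusterings of $U$ with $|p\cup q|-1\leqslant3$ clusters each. Both are accepted, which is impossible. ∎

**Lemma 4.** *For $1\leqslant k\leqslant|X|$, there is exactly one admissible $k$-clustering of $X$.*

*Proof.* For existence, start from $\{X\}$ and apply Lemma 2 repeatedly.

For uniqueness, we use downward induction on $k$. There is only one $|X|$-clustering. Let $C$ and $D$ be admissible $k$-clusterings with $k<|X|$. By Lemma 2, each is refined by an admissible $(k+1)$-clustering. These refinements coincide by induction, so Lemma 3 gives $C=D$. ∎

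*Proof of Theorem 1.* Let $\bar F(X,k)$ be the admissible $k$-clustering of $X$. The outputs of $F$ are admissible by locality, so $\bar F$ extends $F$. Subfamilies of admissible families are admissible, so $\bar F$ is local. It is hierarchical by Lemmas 2 and 4, and its verification number is at most 3 by construction. Any local function agreeing with $F$ for $k\leqslant3$ has only admissible outputs, and so equals $\bar F$. ∎

*Proof of the corollaries.* For the nontrivial direction of Corollary 1, apply Theorem 1 to the restriction of the function to $k\leqslant 4$.

For Corollary 2, stretching, shrinking inside clusters, and rescaling each induce an operation of the same kind on every subfamily. Under the corresponding hypothesis, they therefore preserve admissibility. For extended richness, choose suitable distances for each subfamily of $\{X_1,\dots,X_k\}$ with at most three clusters. Then set all distances between different $X_i$ equal to a number larger than all those chosen. Outer-consistency makes the family admissible. ∎

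### 5.2 A single pair of levels

We first prove that the second statement of Theorem 2 implies the first.

**Lemma 5.** *Let $F$ be local and outer-consistent, with extended richness. If $F$ is $(j+1,j+2)$-nested, then it is $(j,j+1)$-nested.*

*Proof.* Add to $X$ a point $y$ at distance $M$ from all other points. By extended richness and outer-consistency, we can choose $M$ so that $\{A,\{y\}\}$ is accepted for every nonempty $A\subseteq X$.

Let $1\leqslant i\leqslant |X|$. Let $c$ be the cluster of $y$ in $F(X\cup\{y\},i+1)$, and let $c'$ be another cluster. By locality, $\{c,c'\}=F(c\cup c',2)$, so $c=\{y\}$. Locality now gives
$$F(X\cup\{y\},i+1)=F(X,i)\cup\{\{y\}\}.$$
Apply this with $i=j$ and $i=j+1$. ∎

If such a function is $(k,k+1)$-nested for some $k\geqslant3$, it is therefore $(3,4)$-nested and $(2,3)$-nested. By Corollary 1, it is hierarchical.

The converse needs two counterexamples. The first handles all non-consecutive levels at once.

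**Proposition 1.** *There is a local, outer-consistent, scale-invariant function with extended richness that is $(k,k')$-nested whenever $k'\geqslant k+2$, but is not hierarchical.*

*Proof.* Start from singletons and repeatedly merge the closest pair of clusters, with the following interruption. When a dimer $N$ of length $\delta$ is formed, let $R$ be the set of points that are currently singletons at gap at most $2\delta$ from $N$. For $j\leqslant r=\min(3,|R|)$, define $S_j\subseteq R$ as follows.

- $S_1$ consists of the point closest to $N$.
- $S_2$ consists of the two points $x$ with the smallest values of $\max_{u\in N}d(x,u)$.
- $S_3$ consists of $S_2$ and the point of $R\setminus S_2$ closest to $N$.

The next $r$ clusterings are obtained from the current one by joining $N$ to $S_1,\dots,S_r$, respectively. Then merging resumes. Each step lowers the number of clusters by one, so this defines a scale-invariant clustering function $G$.

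The only step that can fail to be a merge is from $S_1$ to $S_2$, when $r=3$. Since $S_1\cup S_2\subseteq S_3$, any two levels at least two apart are nested.

Fix an output $C$. For a dimer $N$ formed on the way to $C$, let $S_j$ be the last of its sets used so far, with $S_0=\emptyset$. Then $N\cup S_j$ lies in one cluster of $C$. Deleting points outside that cluster, or moving them away, does not change $S_j$. If the interruption was complete, then $j=3$ or $S_j=R$, and this also remains true. Likewise, a closest pair inside a retained cluster remains closest. Induction over the merges and interruptions gives locality and outer-consistency. For extended richness, separate the given data sets by more than twice their largest internal distance.

Finally, let $d(u,v)=10$. Give $x,y,z$ the distances $(11,19)$, $(12,13)$, $(14,15)$ to $(u,v)$, and mutual distances 20. The 3-clustering has the cluster $\{u,v,x\}$, while the 2-clustering is $\{\{u,v,y,z\},\{x\}\}$. ∎

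### 5.3 Three clusters do not suffice

The following proposition completes the proof of Theorem 2.

**Proposition 2.** *There is a local, outer-consistent, scale-invariant function $H$ with extended richness that is $(2,3)$-nested but not $(3,4)$-nested.*

We define a merging process in which one merge sometimes forces another immediately. The function $H$ avoids stopping between the two, when it can, by making both and undoing an earlier merge.

**The process.** A dimer of length $\delta$ is *asleep* at times in $(2\delta,8\delta)$. In all other cases a cluster is *awake*. Two clusters are *eligible* at time $t$ if both are awake and their gap is at most $t$. Start from singletons at time 0. There are two kinds of step.

- An *ordinary step* moves to the earliest time, no earlier than the present, at which some pair is eligible, and merges the closest eligible pair. The resulting cluster is called *ordinary*. If the step joins a singleton to a dimer of length $\delta$ at time exactly $8\delta$, the resulting cluster is also called a *trigger*.
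- Let $N$ be a trigger created at time $t$. A dimer $B$ is *prey* for $N$ if it is asleep throughout $[t/2,t]$ and $g(N,B)\leqslant t$. If $N$ has prey when it is created, the next step is a *capture*, which merges $N$ with its closest prey at time $t$.

Every step that is not a capture is ordinary. We call the clusterings reached by the process *states*, and write $L(X,k)$ for the state with $k$ clusters. We use two observations.

**(R)** If $C'$ is a subfamily of a state, the process on $\bigcup C'$ begins with the steps that built $C'$, in the same order, of the same kinds, and at the same times. This follows by induction on the steps. The clock never passes a time at which a pair is eligible, and deleting the other clusters only removes competing pairs and prey.

**(P)** A dimer is created at the time equal to its length. Hence prey for a trigger created at time $t$ was itself created before $t/4$. Consequently, if a state contains a trigger and prey for it, that trigger was created in the last step, and the next step is a capture.

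**The function.** Call a state *blocked* if it contains a trigger $N$ created at some time $t$, prey for $N$, and an ordinary cluster other than $N$ created at time at least $t/2$. Call a state *special* if its last step was a capture, at some time $t$, and it contains an ordinary cluster created at time at least $t/2$. By (P), a state is blocked exactly when the next state is special.

For a special state $D$, let $K$ be its most recently created ordinary cluster, and let $K_1,K_2$ be the clusters that were merged to form $K$. Let $D^*$ be $D$ with $K$ replaced by $K_1$ and $K_2$. Define
$$H(X,k)=\begin{cases}L(X,k-1)^*&\text{if }L(X,k)\text{ is blocked},\\ L(X,k)&\text{otherwise.}\end{cases}$$
The families accepted by $H$ are exactly the unblocked states and the families $D^*$.

**Lemma 6.** *$H$ is outer-consistent. Moreover, let $D$ be special, with its last step at time $t$. If a stretching for $D^*$ makes $g(K_1,K_2)>t$, then $D^*$ is an unblocked state under the new distances.*

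*Proof.* Let $d'$ be a stretching of $d$ for an accepted family $S$. As long as the $d$-process merges inside clusters of $S$, the $d'$-process makes the same steps. Indeed, pairs inside a cluster of $S$ are unchanged. Any other pair that is eligible under $d'$ was eligible, and at least as close, under $d$. The same holds for prey.

If $S$ is an unblocked state, it is therefore a state under $d'$. It remains unblocked, since no new prey appears.

Now let $S=D^*$, and suppose $K$ was created at time $s$, so that $s\leqslant t\leqslant 2s$. The two processes agree until just before the creation of $K$. No further $d'$-step occurs before time $s$, since it would also have been available under $d$. We claim that the $d'$-process then makes the remaining steps leading to $D$, in order and at the same times, except that the merge of $K_1$ and $K_2$ may be postponed or omitted. This follows by induction from the comparison in the first paragraph and three facts.

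1. *None of $K,K_1,K_2$ is prey for a trigger created at a time $u\in[s,t]$.* Both $K_i$ are awake at $s\in[u/2,u]$. If $K$ is a dimer, its length is at least $s$ under either distance function, so it is awake throughout $[s,t]$.

2. *A pair joining $K$, $K_1$ or $K_2$ to a cluster $W$ outside $K$ cannot pre-empt one of the remaining steps.* Suppose such a pair is eligible under $d'$ at a time in $[s,t]$. Since $K$ is awake, the pair $\{K,W\}$ is eligible at that time under $d$, and is at least as close. It would have pre-empted the same step under $d$.

3. *If $K$ is formed under $d'$ at a time $s'\in[s,t]$, it captures nothing.* Suppose it is a trigger, so that $s'=8\delta$, where $\delta$ is the length of its dimer part. Then $4\delta\leqslant s\leqslant 8\delta$. That dimer is awake at $s$, so $s=s'$, and $K$ is also a trigger under $d$. Any prey under $d'$ was created before $s/4$ and would have been prey under $d$. But $K\in D$, so it had none.

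After the capture at time $t$, the $d'$-state is thus $S$ or $D$. If it is $S$, it is unblocked by (P). This must be the case when $g(K_1,K_2)>t$ under $d'$. If it is $D$, then $K$ is still its most recent ordinary cluster, and was created at a time $s'\geqslant t/2$. So $D$ is special under $d'$, and $D^*=S$. In both cases $S$ is accepted. ∎

**Lemma 7.** *$H$ is local.*

*Proof.* By (R), a subfamily of an unblocked state is an unblocked state. It remains to consider $S'\subseteq D^*$, where the last step of $D$ is at time $t$.

Suppose $S'$ omits some $K_i$. Increase all distances between $K_i$ and the other points beyond $t$. By Lemma 6, $D^*$ becomes an unblocked state, so $S'$ is accepted. No distance within $\bigcup S'$ has changed, so $S'$ is accepted under the original distances.

Suppose instead that $S'$ contains both $K_1$ and $K_2$. Merging them gives a subfamily $D'\subseteq D$, which is a state by (R). If $K$ is its most recent cluster, then $S'$ is the preceding state. It is followed by an ordinary step, so it is unblocked. Otherwise, the last step of $D'$ is a capture at a time $t'\leqslant t$. Since $K$ was created no earlier than $t/2\geqslant t'/2$, the state $D'$ is special, and $S'=(D')^*$. ∎

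*Proof of Proposition 2.* Lemmas 6 and 7 give outer-consistency and locality. Scale-invariance is immediate.

For extended richness, let $\Delta$ bound the distances within the given data sets, and separate the sets by more than $8\Delta$. Each set becomes one cluster by time $8\Delta$, before any merge between sets. The resulting state contains no prey, so it is accepted.

A blocked state has at least three clusters, so $H(X,2)=L(X,2)$. Both possible values of $H(X,3)$ refine $L(X,2)$. Thus $H$ is $(2,3)$-nested.

Finally, take $X=\{0,2,8,22,25,200,210\}$ on the real line. The dimers $\{0,2\}$, $\{22,25\}$ and $\{200,210\}$ form at times 2, 3 and 10. At time 16 the trigger $\{0,2,8\}$ forms, with prey $\{22,25\}$. This state is blocked, because $10\geqslant 16/2$. Hence
$$H(X,4)=\{\{0,2\},\{8\},\{22,25\},\{200,210\}\},$$
$$H(X,3)=\{\{0,2,8,22,25\},\{200\},\{210\}\},$$
and the first clustering does not refine the second. ∎

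The restriction of $H$ to $k\leqslant3$ is local and hierarchical, but it has no local hierarchical extension. By the uniqueness in Theorem 1, such an extension would equal $H$. So Theorem 1 fails for 3-bounded functions.

## 6 Taxonomy of clustering

We now compare common algorithms by the converse of locality. Following [1], a *linkage-based* function starts from singletons and repeatedly merges the pair of clusters $\{A,B\}$ with the least linkage value. This value depends only on $A$, $B$ and the distances within $A\cup B$. We assume that ties are broken by a fixed linear order on pairs of sets.

The pairs of disjoint subsets of a data set are then linearly ordered, and on every subset the algorithm merges the first available pair. Such a function is hierarchical. It is also local, because a pair that is first among all available pairs remains first when other clusters are deleted.

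A *move* on a clustering replaces three clusters, with union $U$, by $F(U,3)$, provided that this changes the clustering.

**Theorem 3.** *Let $F$ be linkage-based with a fixed tie-breaking order, and let $3\leqslant k\leqslant n=|X|$. From any $k$-clustering of $X$, every sequence of moves is finite, and every maximal sequence ends at $F(X,k)$. Some sequence reaches $F(X,k)$ in at most $n-k$ moves.*

*Proof.* If no move is possible, all triples of clusters are accepted. The clustering is then $F(X,k)$, by locality and Theorem 1.

For termination, define the *$C$-run* to start from singletons and repeatedly merge the first available pair lying inside a cluster of $C$. Let $w(C)$ be its sequence of $n-k$ merged pairs. Suppose a move on $U$ takes $C$ to $C'$.

Consider the run $\rho$ that always merges the first allowed pair, where a pair is allowed if it lies inside one of the unchanged clusters, or lies inside $U$ while $U$ has more than three parts. Inside $U$, this run follows $F$, so it ends at $C'$. All its merges are allowed in the $C'$-run, and at each step it allows every pair that the $C'$-run allows. Hence $\rho$ is the $C'$-run.

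At the first step where $\rho$ and the $C$-run differ, $\rho$ also allows every pair that the $C$-run allows. It therefore chooses an earlier pair. So $w(C')$ precedes $w(C)$ lexicographically, and no clustering can recur.

For the last claim, let $p$ be largest such that $E=F(X,n-p)$ refines $C$. If $p=n-k$, we are done. Otherwise, the next merge of $F$ joins parts of two different clusters $c_1,c_2\in C$. Since $|E|>k$, we can choose a third cluster $c_3$ so that $U=c_1\cup c_2\cup c_3$ contains at least four clusters of $E$. After that merge, at least three clusters remain inside $U$. By locality and hierarchy, they refine $F(U,3)$. The move on $U$ therefore increases $p$. ∎

Pairs of clusters would not be enough. For single, average and complete linkage on the line, every pair from $\{\{0\},\{1\},\{10,12\}\}$ is accepted, but the whole family is not.

For centroid-based objectives, no bounded number of clusters is enough. The $k$-means cost of a cluster $c$ is $\frac1{|c|}\sum_{\{x,y\}\subseteq c}d(x,y)^2$, and its $k$-median cost is $\min_{z\in c}\sum_{x\in c}d(x,z)$. Each function minimizes the total cost. Between tied clusterings, prefer the one containing the first set in their symmetric difference, under a fixed order on sets. Both functions are then local.

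**Proposition 3.** *The $k$-means and $k$-median functions have verification number $\infty$, and neither is $(2,3)$-nested.*

*Proof.* Put $q=2$ for $k$-means and $q=3$ for $k$-median. Arrange $qm$ points in a cycle, where $m\geqslant 2$, with distance 1 between neighbours and distance 2 otherwise. A cluster $c$ costs at least $(|c|-1)/2$ for $k$-means and at least $|c|-1$ for $k$-median. Equality holds exactly when $c$ is an arc of at most $q$ points.

Partition the cycle into $m$ arcs of $q$ points. Every proper subfamily is the unique optimum on its union, because a union of paths has at most one partition into such arcs. There are $q\geqslant2$ such partitions of the cycle, and at most one is accepted. As $m$ is arbitrary, the verification number is infinite.

For nestedness, take $\{0,1,10,16,25,26\}$ on the line. For both objectives, the optimal 3-clustering is $\{\{0,1\},\{10,16\},\{25,26\}\}$. The 2-clustering $\{\{0,1,10\},\{16,25,26\}\}$ is cheaper than each 2-clustering that it refines. ∎

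The table summarizes these results.

| Clustering algorithm | Local | $(2,3)$-nested | Hierarchical | Verification number |
|---|---|---|---|---|
| Single linkage | ✓ | ✓ | ✓ | 3 |
| Average linkage | ✓ | ✓ | ✓ | 3 |
| Complete linkage | ✓ | ✓ | ✓ | 3 |
| $k$-means | ✓ | ✗ | ✗ | $\infty$ |
| $k$-median | ✓ | ✗ | ✗ | $\infty$ |
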